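# Personalized Pricing with Group Fairness: Exact Solutions under a Two-Crossing Condition, and Who Bears the Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical parity requires a seller who personalizes prices to offer the same price distribution to every protected group. The natural linear program for this problem randomizes prices, and with three or more groups the deterministic problem is a multi-index assignment problem. We solve it exactly, for any number of groups, when the revenue curves of any two customers in a group cross at most twice under every vertical shift. The condition holds for linear demand, exponential demand and known valuations with arbitrary customer features. It also holds for logistic and log-log demand when one parameter is common within each group.

For groups of equal size $n$ and a joint total variation tolerance that is a multiple of $1/n$, we prove that the linear program can be rounded with no loss. We also prove that the lowest optimal price menus interlace as the tolerance varies. If three crossings are allowed and the number of groups is part of the input, the deterministic problem is NP-hard.

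We then study who pays for fairness. For unit demand with known, bounded valuations, we give a formula for the optimal revenue with any number of groups. For linear demand, we give an exact formula for the change in customer surplus. In two benchmark markets with similar groups and valuations reaching down to zero, asymptotically all lost revenue comes from pricing customers out. In the linear one, total variation and earth mover's constraints can move welfare in opposite directions.

**CCS CONCEPTS:** Applied computing → Operations research; Mathematics of computing → Combinatorial optimization.

**KEYWORDS:** personalized pricing, statistical parity, multi-index assignment, discrete convexity, social welfare

## 1 INTRODUCTION

Prices tailored to customer features can differ systematically by race or gender, even when these attributes are never used. A natural remedy is to constrain the distribution of prices that each group is offered.

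Chen, Xu, Zhao and Zhou [6] formulated this problem for feature-dependent demand and $k$ groups, and relaxed it to a linear program. In their experiments, stricter fairness raised customer surplus and welfare, and the choice of distance between distributions appeared not to matter.

Two questions remain. First, their pricing policy gives each customer one price, while their linear program gives each customer a lottery. Can the original problem be solved, and what do its solutions look like? Second, when does the constraint help customers?

The strongest exact result that we know is due to Strack and Yang [19]. Their main theorem covers two groups, exact parity, perfectly known valuations, and densities ordered by likelihood ratio. With three or more groups, the underlying assignment polytope has fractional vertices. The usual solution is to sort each group and match equal ranks, but this fails in pricing even for two groups. A seller may prefer to give a low-value customer a high price that she will refuse, in order to charge that price in another group.

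We find a structure that requires no ordering of customers. Our contributions are threefold.

- **Exact solution.** Suppose revenue curves within each group cross at most twice (Assumption 1). For any number of equal-sized groups, we compute an optimal deterministic policy by rounding the linear program without loss, and we show that the lowest optimal menus interlace (Theorem 1). Tolerance is measured by joint total variation, which gives the constraint of [6] for two groups and for exact parity. Polynomial-time algorithms also follow for unequal groups under exact parity, and for continuous prices under linear demand (Corollary 1).
- **Sharpness.** With three crossings and an unrestricted number of groups, the deterministic problem is NP-hard (Theorem 2).
- **Welfare.** With unit demand and known valuations, tightening the constraint weakly shrinks the largest optimal set of buyers in every group (Corollary 2), and the optimal revenue has a min–max formula (Theorem 3). With linear demand, customers gain under a total variation constraint exactly when exclusion accounts for less than three quarters of the seller's loss (Theorem 4). In two benchmark markets this share tends to one as the groups become similar (Theorem 5).

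### 1.1 Related Literature

**Fairness in pricing.** Cohen, Elmachtoub and Lei [9] study one price per group. Kallus and Zhou [15] constrain mean prices, Xu et al. [20] constrain the range of prices, and Elmachtoub, Kim and Tan [10] combine fairness with demand estimation. The use of refused offers to satisfy parity was identified by Strack and Yang [19]. Theorem 4 extends the classical comparison of uniform and discriminatory prices under linear demand [18].

**Fair prediction.** For convex losses, optimal prediction under statistical parity matches quantiles across groups [8, 12]. Lost revenue is not convex in price, so these results do not apply.

**Assignment and transport.** Exact parity is an instance of matching for teams [5]. Integral optima are known under the Monge condition [3], which corresponds to one crossing. They can fail for three groups of three points in the plane with quadratic cost [11]. Our assumption is a discrete relative of the subtwist condition, used in [7] to prove uniqueness for two marginals.

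We borrow four techniques. The observation that non-crossing matchings alternate comes from transport with concave costs [1, 16]. Dummy mass comes from partial transport [4]. Discrete midpoint convexity is treated in [17]. Our use of the ellipsoid method follows [2].

Section 2 presents the model, Section 3 the algorithm and main theorem, and Section 4 the welfare results. All proofs are in the Appendix.

## 2 MODEL

### 2.1 Problem Setup

A seller faces $k$ groups, and group $u$ has $n_u$ customers. The features of customer $i$ determine a known, nonnegative, nonincreasing demand function $D_i$. Her *revenue curve* is $r_i(p)=pD_i(p)$. The admissible prices are $0<p_1<\dots<p_l$, and we put $p_0=0$.

A policy offers price $p_j$ to customer $i$ with probability $f_{ij}$. It is *deterministic* if every $f_{ij}$ is 0 or 1. The price distribution of group $u$ is $Q_u(j)=\frac1{n_u}\sum_{i\in u}f_{ij}$.

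Table 1 lists the four demand models of [6], together with first-degree price discrimination. All parameters are positive.

| Model | $D(p)$ | May vary freely across customers | Common within a group |
|---|---|---|---|
| Linear | $a(1-p/c)^+$ | $a,c$ | none |
| Exponential | $ae^{-cp}$ | $a,c$ | none |
| Known valuation | $a\mathbb 1[p\le v]$ | $a,v$ | none |
| Logistic | $ab/(b+e^{cp})$ | $a,b$ | $c$ |
| Log-log | $a\min\{(c/p)^b,1\}$ | $a,c$ | $b\ge1$ |

*Table 1: Demand models.*

### 2.2 Distance Metrics and Fairness Measure

The total variation distance is $\mathrm{TVD}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. The earth mover's distance $\mathrm{EMD}(Q,Q')$ is the integral of the absolute difference between the two distribution functions. With $d$ either of these, the constraint of [6] is
$$d(Q_u,Q_{u'})\le\delta\, d(\tilde Q_u,\tilde Q_{u'})\qquad\text{for all }u,u'.\tag{1}$$
Here $\tilde Q_u$ is the price distribution of the unconstrained optimum.

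**Definition 1.** The *joint total variation* is
$$\mathrm{JTV}(Q_1,\dots,Q_k)=\sum_j\max_u Q_u(j)-1.$$
For general measures, the sum is replaced by the mass of the least measure that dominates every $Q_u$.

This quantity is a monotone function of maximal leakage [14]. It equals TVD when $k=2$, bounds every pairwise TVD, and vanishes exactly under parity. So $\mathrm{JTV}\le\eta$ covers the TVD version of (1) when $k=2$ or $\delta=0$.

### 2.3 Optimization Problem with Group Fairness Constraint

For a tolerance $\eta\in[0,k-1]$, the best randomized policy solves
$$\max_{f,q\ge0}\ \sum_{i,j}f_{ij}\,r_i(p_j)\quad\text{s.t.}\quad \sum_jf_{ij}=1\ \ \forall i,\qquad Q_u(j)\le q_j\ \ \forall u,j,\qquad \sum_jq_j=1+\eta.\tag{2}$$

Unless stated otherwise, all groups have size $n$ and $N=(1+\eta)n$ is an integer. The second requirement loses nothing for deterministic policies, whose JTV is always a multiple of $1/n$.

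A *menu* is a multiset $P$ of at least $n$ prices. We identify it with its cumulative counts $C_P(j)$, the number of entries that are at most $p_j$. Let $R_u(P)$ be the largest revenue obtained by giving the customers of group $u$ distinct entries of $P$, and let $R(P)=\sum_uR_u(P)$.

A deterministic policy is feasible exactly when every group draws distinct entries from one common menu of size $N$. The deterministic problem is therefore to maximize $R(P)$ subject to $|P|=N$.

## 3 ALGORITHM AND THEORETICAL RESULTS

### 3.1 Rounding under the Two-Crossing Condition

**Definition 2.** Two curves $r,r'$ *cross at most $m$ times* if, for every constant $\kappa$, the sequence $r(p_j)-r'(p_j)-\kappa$, $j=0,\dots,l$, changes sign at most $m$ times. Zero terms are ignored.

**Assumption 1.** In each group, any two revenue curves cross at most twice, and each crosses the zero curve at most twice.

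Nothing is assumed about how different groups compare.

**Proposition 1.** *Assumption 1 holds for every price set if each group follows one of the models in Table 1. Different groups may follow different models.*

The key consequence is that revenue cannot fall when two menus are merged, sorted and dealt out alternately. Dealing does not depend on the customers, so one operation works for all groups at once.

**Lemma 1 (Dealing).** *Let Assumption 1 hold, and let $P,P'$ be menus whose sizes differ by at most one. Sort their multiset union, and let $O$ and $E$ contain the entries in odd and even positions. Then for every group $u$,*
$$R_u(O)+R_u(E)\ge R_u(P)+R_u(P').$$

In cumulative counts, $C_O=\lceil (C_P+C_{P'})/2\rceil$ and $C_E=\lfloor (C_P+C_{P'})/2\rfloor$.

**Algorithm 1.**

1. Find an optimal vertex $(f,q)$ of (2).
2. Form the menu with $C_P(j)=\lceil n(q_1+\dots+q_j)\rceil$.
3. In each group, assign customers to entries of $P$ by maximum-weight matching.

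### 3.2 Theoretical Results

**Theorem 1.** *Let Assumption 1 hold, let all $k$ groups have size $n$, and let $N=(1+\eta)n$ be an integer.*

*(a) Algorithm 1 returns a feasible deterministic policy whose revenue equals the optimal value of (2).*

*(b) Among the optimal menus of size $N$ there is a lowest one, $P^N_1\le\dots\le P^N_N$: for each $h$, the $h$-th smallest entry of any optimal menu is at least $P^N_h$. The lowest menus interlace:*
$$P^{N+1}_1\le P^N_1\le P^{N+1}_2\le\dots\le P^N_N\le P^{N+1}_{N+1}.$$

*(c) For any weights $\mu_{uu'}\ge0$, revenue minus $\sum_{u,u'}\mu_{uu'}\mathrm{EMD}(Q_u,Q_{u'})$ is maximized over all randomized policies by a deterministic one.*

Thus the seller gains nothing from lotteries and needs at most $N$ distinct prices, however many groups there are. Tightening the constraint weakly raises the bottom of the lowest optimal menu and weakly lowers its top.

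For $\eta=0$, part (a) is also a statement about $k$-index assignment. If the weight of a tuple is $\max_j\sum_u r_{i_u}(p_j)$ and Assumption 1 holds, then the linear relaxation has an integral optimum.

**Corollary 1.** *An optimal deterministic policy can be computed in polynomial time in each of the following cases, given rational data.*

*(a) Assumption 1 holds, parity is exact, and the group sizes are arbitrary.*

*(b) Demand is linear, groups have equal size, $N$ is an integer, and prices range over an interval $[\underline p,\bar p]\subset(0,\infty)$. This policy is also optimal among randomized policies.*

Part (b) solves the continuous-price problem with no discretization error. The next theorem shows that the number two in Assumption 1 cannot be raised unless P = NP.

**Theorem 2.** *Replace "twice" by "three times" in Assumption 1, and let $k$ be part of the input. Then finding an optimal deterministic policy is NP-hard, even for equal-sized groups and exact parity.*

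## 4 THE IMPACT OF FAIRNESS

### 4.1 Known Valuations

Let $D_i(p)=\mathbb 1[p\le v_i]$. Welfare is then the total valuation of those who buy. Interlacing determines how the set of buyers changes.

**Corollary 2.** *In the setting of Theorem 1, with unit demand and known valuations, let $s_u(N)$ be the largest number of group-$u$ buyers under any optimal deterministic policy. A single optimal policy sells to the $s_u(N)$ highest-value customers of every group $u$, and each $s_u(N)$ is nondecreasing in $N$.*

So even if the seller breaks ties in favor of welfare, every tightening weakly lowers the welfare generated in every group.

For the rest of Section 4, group $u$ is a population with share $w_u>0$, where $\sum_uw_u=1$. Prices range over $[0,\infty)$, policies may randomize, and all quantities are per capita.

**Theorem 3.** *Let customers have unit demand, and let the known valuation $v_u$ in group $u$ have any distribution on $[0,1]$. The optimal revenue subject to $\mathrm{JTV}\le\eta$ is*
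$$\inf\Big\{(1+\eta)M+\sum_u\mathbb E[\Lambda_u(v_u)]\Big\}.\tag{3}$$
*The infimum is over $M\ge0$ and nondecreasing functions $\Lambda_u$ on $[0,1]$ such that*
$$0\le\Lambda_u(t)\le w_ut,\qquad \sum_u\Lambda_u(t)=(t-M)^+.$$

To read the formula, note that $\mathbb E[\Lambda_u(v_u)]=\int_0^1\Lambda_u'(t)\,\mathbb P(v_u>t)\,dt$. The prices above $M$ are divided among the groups, and each group's demand curve is integrated over its part. No group may receive more than its population share of any interval $[0,t]$.

This explains the relation $\kappa_1=w_{\rm low}\kappa_3=w_{\rm high}(\kappa_5-\kappa_4)$ among the cutoffs of [19] at zero cost. Take $M=\kappa_1$, give $[\kappa_1,\kappa_3]$ to the high group and $[\kappa_4,\kappa_5]$ to the low group, and share the rest proportionally. The relation says that both quotas are exhausted.

### 4.2 Linear Demand

Fix an optimal policy under the pairwise constraint (1), and compare it with the unconstrained optimum. Let $L$ be the revenue lost, and let $\Delta S$ and $\Delta W=\Delta S-L$ be the changes in customer surplus and welfare.

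A customer is *priced out* if her demand at the offered price is zero. Let $X\le L$ be the revenue that these customers would have produced without the constraint.

**Theorem 4.** *Let demand be linear, with any bounded distribution of $(a,c)$ in each group, and let $0\le\delta<1$. Every optimal policy under (1) satisfies*
$$\Delta S=\tfrac32L-2X+Z,\qquad \Delta W=\tfrac12L-2X+Z,$$
*where $Z=0$ under TVD and $Z\ge\dfrac{\delta}{2(1-\delta)}L$ under EMD.*

If nobody is priced out, each dollar that a TVD constraint costs the seller gives customers exactly one and a half dollars. This agrees in direction with the experiments of [6]. However, welfare falls once $X>L/4$, and customers lose once $X>3L/4$.

### 4.3 Similar Groups

Let $v\in[0,1]$ be a customer's unconstrained optimal price. We consider two markets:

- known valuations, with $D(p)=\mathbb 1[p\le v]$ and $\gamma=1$;
- linear demand, with $D(p)=(2v-p)^+$ and $\gamma=2$.

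In both, the unconstrained revenue from the customer is $v^\gamma$. Let $v$ have density $g_0+\varepsilon g_u$ in group $u$. Here $g_0$ is a continuous, strictly positive density on $[0,1]$. The functions $g_1,\dots,g_k$ are continuous, integrate to zero, and are not all equal.

**Theorem 5.** *Fix either market, either distance in (1), and $0\le\delta<1$. There is a constant $\Gamma>0$ such that, as $\varepsilon\downarrow0$, optimal policies satisfy*
$$L=(\Gamma+o(1))\,\varepsilon^{\gamma+1},\qquad X/L\to1.$$
*Consequently:*

*(a) With known valuations, $\Delta S/L\to0$ and $\Delta W/L\to-1$.*

*(b) With linear demand and TVD, $\Delta S/L\to-\frac12$ and $\Delta W/L\to-\frac32$.*

*(c) With linear demand and EMD, for all small $\varepsilon$, we have $\Delta S>0$ if $\delta>\frac12$ and $\Delta W>0$ if $\delta>\frac34$.*

In case (a), almost all of the seller's loss is deadweight loss. In case (b), both sides of the market lose. For $\frac34<\delta<1$, cases (b) and (c) give opposite conclusions in the same market at the same fairness degree. The insensitivity to the metric suggested in [6] therefore does not hold in general.

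## 5 CONCLUSION

Under a two-crossing condition met by standard demand models, fair pricing for equal-sized groups has an exact deterministic solution with interlacing menus. One more crossing makes the problem NP-hard. Whether the constraint helps customers depends on how much of it the seller meets through offers that are refused. An audit of offered prices should therefore also record who buys.

Theorem 1 does not cover positive pairwise TVD tolerances with three or more groups. We also leave open logistic and log-log demand with all three parameters varying within a group, and the three-crossing problem for fixed $k\ge3$.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

It suffices to show that $(r-r')^+$ is quasi-concave on $[0,\infty)$ for every ordered pair of curves in a model, allowing $a=0$ or $a'=0$. Indeed, suppose $r-r'-\kappa$ has three sign changes. After exchanging $r$ and $r'$ if needed, $\kappa\ge0$. The signs then contain the pattern $+,-,+$, which contradicts quasi-concavity.

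We use two facts. The positive part of a concave function is log-concave. A product of log-concave functions is log-concave, hence quasi-concave.

*Linear.* Write $D=\ell^+$ and $D'=(\ell')^+$ with $\ell,\ell'$ affine. Then $(r-r')^+=p\,(\min\{\ell,\ell-\ell'\})^+$, which is log-concave.

*Exponential.* Here $(r-r')^+=pe^{-cp}(a-a'e^{(c-c')p})^+$, which is log-concave.

*Known valuation.* For $p\le v$ the function equals $p(a-D'(p))^+$, which is nondecreasing. For $p>v$ it vanishes.

*Log-log.* For $p\le c$ the function again equals $p(a-D'(p))^+$. For $p\ge c$ it equals $p^{1-b}(ac^b-a'\min\{p,c'\}^b)^+$, which is nonincreasing.

*Logistic.* Put $x=e^{cp}$, $A=bb'(a-a')$ and $B=ab-a'b'$. Then
$$D-D'=\frac{A+Bx}{(x+b)(x+b')}.$$
The factors $1/(x+b)$ and $1/(x+b')$ are log-concave in $p$. If $B\le0$, so is $(A+Bx)^+$. If $A\le0$, the same follows by writing it as $x(B+A/x)^+$.

Otherwise, put $s=A/B>0$ and note that $B(s-b')=a'b'(b'-b)$. There are two cases.

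If $b'\le b$, then $s\le b'$. The logarithmic derivative of $p(D-D')$, multiplied by $(x+b)/(cx)$, equals
$$\frac{1+b/x}{cp}+\frac{b'-s}{x+s}\cdot\frac{x+b}{x+b'}-1.$$
This decreases in $p$, so $p(D-D')$ is quasi-concave.

If $b'>b$, then $s\ge b'$, and
$$\frac B{D-D'}=x+b+b'-s+\frac{(s-b)(s-b')}{x+s}.$$
The second derivative in $p$ is
$$c^2x\left[1+\frac{(s-b)(s-b')(x-s)}{(x+s)^3}\right].$$
It is nonnegative, because $0\le(s-b)(s-b')\le s^2$ and $(x-s)/(x+s)^3\ge-s^{-2}$. Hence, for $\kappa>0$, the set $\{p(D-D')\ge\kappa\}=\{p-\kappa/(D-D')\ge0\}$ is an interval. ∎

### A.2 Proof of Lemma 1

First let $|P|=|P'|=N$, and allow the price 0 as an entry. Add $N-n$ dummy customers with the zero revenue curve. Write the sorted union as $x_1\le\dots\le x_{2N}$.

Optimal assignments for $P$ and $P'$ together give each of the $N$ customers two of the $2N$ positions, with total revenue $R_u(P)+R_u(P')$. Place the positions in order on a circle, and join each customer's two positions by a chord. Among all allocations of two positions per customer with at least this revenue, choose one of least total chord length.

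Suppose two chords cross. Then there are positions $t_1<t_2<t_3<t_4$ such that customer $i$ holds $t_1,t_3$ and customer $i'$ holds $t_2,t_4$. Put $d_h=r_i(x_{t_h})-r_{i'}(x_{t_h})$.

If $\min(d_1,d_3)>\max(d_2,d_4)$, a constant between these numbers gives three sign changes, contrary to Assumption 1. So $d_h\le d_{h'}$ for some odd $h$ and even $h'$. Exchanging positions $t_h$ and $t_{h'}$ changes revenue by $d_{h'}-d_h\ge0$. It also replaces the diagonals of a convex quadrilateral by two opposite sides, whose total length is strictly smaller. This contradicts our choice.

Thus no chords cross. The positions strictly between the ends of a chord are paired among themselves, so their number is even. Every customer therefore holds one odd and one even position. This gives assignments for $O$ and $E$ with the required total revenue.

Now let $|P'|=|P|+1$. Adding an entry 0 to a menu of size at least $n$ does not change $R_u$, since a customer who receives it can take an unused entry instead. Apply the first case to $P\cup\{0\}$ and $P'$. Dealing produces $E\cup\{0\}$ and $O$, which proves the claim. ∎

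### A.3 Proof of Theorem 1

We first extend the lemma to many menus. Let $T$ be a sorted multiset of $mN$ prices. For $h=1,\dots,m$, let $T_h$ consist of its entries in positions $h,h+m,h+2m,\dots$. Then
$$C_{T_h}(j)=\left\lceil\frac{C_T(j)-h+1}{m}\right\rceil.\tag{4}$$

**Claim.** *For every partition of $T$ into menus $P_1,\dots,P_m$ of size $N$, and every group $u$, we have $\sum_hR_u(T_h)\ge\sum_hR_u(P_h)$.*

Among the partitions maximizing $\sum_hR_u(P_h)$, choose one minimizing
$$\Psi=\sum_{h,j}\big(C_{P_h}(j)+h/m\big)^2.$$
Fix $h<h'$. Among integers $y,y'$ with a given sum, $(y+h/m)^2+(y'+h'/m)^2$ is minimized only when $y-y'\in\{0,1\}$, because $0<(h'-h)/m<1$.

Deal $P_h$ and $P_{h'}$, giving the odd positions to $h$. This achieves that minimum for every $j$, and by Lemma 1 it does not lower revenue. The minimality of $\Psi$ therefore forces $C_{P_h}(j)-C_{P_{h'}}(j)\in\{0,1\}$ for all $j$ and all $h<h'$. Since these counts sum to $C_T(j)$, they are given by (4). This proves the claim.

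**(a)** The constraints of (2) are rational, so the vertex $(f,q)$ is rational. Choose $m$ such that all $mf_{ij}$ and $mnq_j$ are integers. Let $T$ contain $mnq_j$ copies of $p_j$, so that $|T|=mN$.

Fix a group $u$. Give each customer $i$ a list of $m$ prices containing $mf_{ij}$ copies of $p_j$. Since $Q_u(j)\le q_j$, all these lists can be drawn disjointly from $T$. Let $P_h$ contain the $h$-th price of every list and $N-n$ of the unused entries, so that the $P_h$ partition $T$.

Then $\sum_hR_u(P_h)$ is at least $m$ times the revenue of group $u$ under $f$. By the claim, so is $\sum_hR_u(T_h)$. The menus $T_h$ do not depend on $u$. Summing over groups gives
$$\sum_hR(T_h)\ge m\cdot\mathrm{OPT},$$
where OPT is the value of (2). Each $T_h$ yields a feasible policy, so $R(T_h)\le\mathrm{OPT}$. Hence equality holds for every $h$. By (4), $T_1$ is the menu of Algorithm 1.

**(b)** Let $C^N$ be the lexicographically largest count vector of an optimal menu of size $N$. If $C^N+y$ is optimal, then Lemma 1 shows that $C^N+\lceil y/2\rceil$ is optimal too. Repeating this step sends positive coordinates of $y$ to 1 and all other coordinates to 0. A positive coordinate would thus contradict lexicographic maximality. So every optimal count vector is at most $C^N$, which means that $C^N$ is the lowest optimal menu.

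Now deal $P^N$ and $P^{N+1}$. The resulting menus $E$ and $O$ have sizes $N$ and $N+1$, and both are optimal by Lemma 1. Hence $C_E\le C^N$ and $C_O\le C^{N+1}$. But $C_E+C_O=C^N+C^{N+1}$, so $E=P^N$ and $O=P^{N+1}$. This is the interlacing.

**(c)** On the price grid,
$$\mathrm{EMD}(Q_u,Q_{u'})=\sum_{j<l}(p_{j+1}-p_j)\Big|\sum_{j'\le j}\big(Q_u(j')-Q_{u'}(j')\big)\Big|.$$
So the penalized problem is a linear program with rational constraints, and it has a rational optimum $f$. Repeat the construction in (a) with $N=n$, using a separate multiset $T^u$ with $mnQ_u(j)$ copies of $p_j$ for each group.

Let policy $h$ use menu $T^u_h$ in group $u$. By the claim, the average revenue of these $m$ deterministic policies is at least that of $f$.

By (4), the differences $C_{T^u_h}(j)-C_{T^{u'}_h}(j)$ are either all nonnegative or all nonpositive as $h$ varies. They sum to $C_{T^u}(j)-C_{T^{u'}}(j)$. Hence the average of each pairwise EMD equals its value under $f$. One of the $m$ policies is therefore optimal. ∎

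### A.4 Proof of Corollary 1

**(a)** We use the following facts [17, Chapters 7 and 10]. A function $F:\mathbb Z^l\to\mathbb R\cup\{-\infty\}$ is $L^\natural$-concave exactly when
$$F\big(\lceil (x+y)/2\rceil\big)+F\big(\lfloor (x+y)/2\rfloor\big)\ge F(x)+F(y)\quad\text{for all }x,y.$$
This class is closed under sums and under $F\mapsto F(t\,\cdot)$ for positive integers $t$, provided the domain stays nonempty. Given a point of its bounded domain, such a function can be maximized with a number of operations and evaluations polynomial in $l$ and the logarithm of the domain's diameter.

Let $g=\gcd(n_1,\dots,n_k)$. Under deterministic exact parity, the common price distribution has masses that are multiples of every $1/n_u$, hence of $1/g$. The problem is therefore to maximize $\sum_uR_u\big((n_u/g)C\big)$ over count vectors $C$ of multisets of size $g$.

Set $R_u=-\infty$ outside the count vectors of menus of size $n_u$. By Lemma 1, $R_u$ is $L^\natural$-concave. So is the objective, and each evaluation requires $k$ matching problems.

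**(b)** Pad each group to $N$ members with dummy customers. For a tuple $\tau$ with one member from each group, let $\pi(\tau)=\max_p\sum_ur_{\tau_u}(p)$. The sum is piecewise quadratic with rational breakpoints, so a rational maximizer $p(\tau)$ is computable in polynomial time. Consider
$$\min\sum_iz_i\quad\text{s.t.}\quad\sum_uz_{\tau_u}\ge\pi(\tau)\ \text{ for all }\tau.\tag{5}$$
A vector $z$ is feasible exactly when $\sum_u\max_{i\in u}(r_i(p)-z_i)\le0$ for all $p$.

Any feasible randomized policy extends to the dummies so that all groups have the same price measure. Integrating the last inequality against this measure shows that the value of (5) bounds the policy's revenue.

To separate over (5), cut the price interval wherever two curves $r_i-z_i$ start or cease to coincide. There are polynomially many cut points, each a root of a rational polynomial of degree at most two, so they can be sorted exactly. On each piece, one tuple attains all $k$ maxima. It suffices to test the constraints of these tuples.

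By the equivalence of separation and optimization [13, Chapter 6], we can find in polynomial time an optimal dual solution of (5) with polynomial support. It consists of weights $x_\tau\ge0$ that cover each member with total weight one. Offering $p(\tau)$ with weight $x_\tau$ is a feasible policy that attains the value of (5). Now apply Theorem 1(a) to the finite set of prices that it uses. ∎

### A.5 Proof of Theorem 2

We reduce from minimum vertex cover. Take a graph with vertices $1,\dots,n$ and $m$ edges. The prices are $1,\dots,2n$, and *block* $t$ is $\{2t-1,2t\}$.

At these prices, each revenue curve will be a common constant $H$ plus a *score*. If all scores are at most $B$ in absolute value, then $H=5nB$ makes every demand function $r(p)/p$ positive and nonincreasing.

Let $K=n+m+2$, and define the *anchor* score
$$A_t(p)=-K(p-2t+1)(p-2t).$$
It vanishes on block $t$ and is at most $-2K$ elsewhere. We create $m+1$ groups of $n$ customers:

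- The base group has scores $A_t(p)+\mathbb 1[p\text{ odd}]$ for $t=1,\dots,n$.
- The group of an edge $\{s,t\}$ with $s<t$ has anchors $A_{t'}$ for all $t'\ne s,t$. It also has one customer with score $0$ and one with score $G(p)=2\cdot\mathbb 1[p=2s\text{ or }p\ge2t]$.

*Crossings.* Consider first the prices $1,\dots,2n$. Two anchors in a group differ by an affine function. The increments of $A_{t'}$ have size at least $2K$, except within its own block, where $G$ is constant. So an anchor's curve minus a non-anchor curve of its group, or minus the zero curve, is unimodal. Including $p_0=0$ adds at most one sign change, for a total of at most three.

Among the two non-anchor curves and the zero curve, each difference is, up to sign, monotone or rises, falls and rises. These pairs also cross at most three times.

*Optimal value.* If any anchor is priced outside its block, the total score is at most $n+2m-2K<0$. Otherwise the base group, and hence every group, uses exactly one price from each block.

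Let $S$ be the set of blocks whose even price is used. The base group scores $n-|S|$. The best score of an edge group is 2 if the edge meets $S$, and 0 otherwise. Covering an uncovered edge costs 1 and gains at least 2. The optimal total score is therefore $n+2m$ minus the size of a minimum vertex cover. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Corollary 2

Fix a menu $P$ and a group $u$. Call a set of entries *sellable* if it can be matched to distinct customers who accept those prices. The sellable sets form a transversal matroid. Let $\rho_u(P)$ be its rank.

Prices are positive, so a sellable set of maximum revenue is a basis and has $\rho_u(P)$ entries. It can be sold to the $\rho_u(P)$ highest-value customers. No assignment from $P$ has more buyers.

The rank cannot decrease when entries are lowered or added. Theorem 1(b) therefore gives $s_u(N)=\rho_u(P^N)$ for every $u$. Since $P^{N+1}_h\le P^N_h$ for $h\le N$, it also gives $s_u(N+1)\ge s_u(N)$. ∎

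### B.2 Proof of Theorem 3

*Upper bound.* Let $(M,\Lambda)$ be admissible. For $p,v\in[0,1]$,
$$w_up\,\mathbb 1[p\le v]\le\Lambda_u(v)+\big(w_up-\Lambda_u(p)\big),$$
and both terms on the right are nonnegative. Prices above 1 earn nothing.

Under a feasible policy, some measure $q$ of mass at most $1+\eta$ dominates every $Q_u$. Also $\sum_u(w_up-\Lambda_u(p))=\min(p,M)$. Hence revenue is at most
$$\sum_u\mathbb E[\Lambda_u(v_u)]+\int\min(p,M)\,dq\ \le\ \sum_u\mathbb E[\Lambda_u(v_u)]+(1+\eta)M.$$

*Lower bound.* Round each valuation $v_u$ down to a point $\hat v_u$ of the grid $p_j=j/l$, $j=0,\dots,l$. For grid points $p_j\le v$, let $x_u(v,j)\ge0$ be the mass of group $u$ with rounded value $v$ that is offered $p_j$. Maximize $\sum w_up_j\,x_u(v,j)$ subject to
$$\sum_jx_u(v,j)\le\mathbb P(\hat v_u=v),\qquad\sum_vx_u(v,j)\le q_j,\qquad\sum_jq_j\le1+\eta.$$
Every solution extends to a feasible policy with at least the same revenue. To see this, raise $q$ to total mass $1+\eta$ and give each group's remaining customers offers from its unused capacity.

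By linear programming duality, the value of this program is $(1+\eta)M+\sum_u\mathbb E[z_u(\hat v_u)]$ for some $z,\varphi,M\ge0$ satisfying
$$z_u(v)+\varphi_u(j)\ge w_up_j\quad(p_j\le v),\qquad\sum_u\varphi_u(j)\le M.$$
Set $\bar\Lambda_u(p_j)=\max_{j'\le j}(w_up_{j'}-\varphi_u(j'))^+$ and interpolate linearly. These functions are continuous and nondecreasing, and $\bar\Lambda_u\le z_u$ on the grid. They also satisfy
$$0\le\bar\Lambda_u(t)\le w_ut,\qquad \sum_u\bar\Lambda_u(t)\ge(t-M)^+.$$

Let $\theta(t)\le t$ be the first point at which $\sum_u\bar\Lambda_u$ equals $(t-M)^+$. Then $\Lambda_u=\bar\Lambda_u\circ\theta$ is admissible, and $\Lambda_u\le\bar\Lambda_u$.

Admissible functions are 1-Lipschitz, so replacing $\hat v_u$ by $v_u$ changes the objective by at most $k/l$. The optimal revenue is thus at least (3) minus $k/l$. Let $l\to\infty$. ∎

### B.3 Proof of Theorem 4

Put $v=c/2$ and $\beta=a/c$. The unconstrained price is $v$, which gives revenue $\beta v^2$ and surplus $\beta v^2/2$. So the customers who are priced out lose surplus $X/2$.

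For a customer served at price $p$, revenue falls by $\beta(v-p)^2$, and surplus changes by
$$\tfrac\beta2\big[(2v-p)^2-v^2\big]=\tfrac32\beta(v-p)^2+\beta p(v-p).$$
Let $Z=\mathbb E[\beta p(v-p);\text{ served}]$. Then $\Delta S=\frac32(L-X)-\frac12X+Z$, which gives both identities.

To evaluate $Z$, multiply every offered price by $s>0$. Revenue is at least
$$\phi(s)=\mathbb E[\beta sp(2v-sp);\text{ originally served}],$$
with equality at $s=1$. Moreover $\phi'(1)=2Z$.

Scaling leaves TVD unchanged. Under TVD, optimality therefore gives $\phi(s)\le\phi(1)$ for all $s$, so $Z=0$. The same argument applies to EMD when $\delta=0$.

For EMD with $\delta>0$, let $U(\delta)$ be the optimal revenue. Mixing policies shows that $U$ is concave, and $U(1)=U(\delta)+L$. So any supergradient $\lambda$ of $U$ at $\delta$ satisfies $\lambda\ge L/(1-\delta)$.

Scaling multiplies EMD by $s$. Hence
$$\phi(s)\le U(s\delta)\le\phi(1)+\lambda\delta(s-1)\qquad\text{for all }s>0.$$
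It follows that $2Z=\lambda\delta\ge\delta L/(1-\delta)$. ∎

### B.4 Proof of Theorem 5

Capping prices at 2 changes no purchase and increases neither distance, so we take prices in $[0,2]$. For a signed measure $\mu$ on $[0,2]$ with total mass zero, let $\|\mu\|$ be the norm that induces $d$. In both cases, $\|\mu\|$ is a supremum of $\int\psi\,d\mu$ over a class of Lipschitz functions. For TVD these are the ones bounded by $\frac12$ in absolute value, and for EMD those with Lipschitz constant at most 1.

The feasible joint laws of $(v,p)$ are therefore weakly compact. Revenue is upper semicontinuous, so optimal policies exist.

**The constant.** Let $e_0$ be the unit mass at zero. For finite nonnegative measures $\nu_u$ on $[0,2]$ with masses $x_u$, put
$$h_u=g_u\,dv+\nu_u-x_ue_0.$$
Call $\nu=(\nu_u)$ *admissible* if $\|h_u-h_{u'}\|\le\delta\|g_u-g_{u'}\|$ for all pairs. Define
$$\Gamma=\inf_{\nu\text{ admissible}}\ \sum_u\frac{w_u\,x_u^{\gamma+1}}{(\gamma+1)\,g_0(0)^\gamma}.$$
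The choice $\nu^\circ_u=(\max_{1\le u'\le k}g_{u'}-g_u)\,dv$ makes all $h_u$ equal, so $\Gamma<\infty$. If all $x_u$ tend to zero, then $\|h_u-h_{u'}\|\to\|g_u-g_{u'}\|$. This violates admissibility for a pair with $g_u\ne g_{u'}$, so $\Gamma>0$.

**Upper bound on $L$.** Take an admissible $\nu$. We may delete its atoms at zero, since this preserves $h_u$ and does not raise the objective.

Let $\sigma_u$ have density $\min_{u'}(g_0+\varepsilon g_{u'})$ on $[0,t_u]$ and zero elsewhere, with $t_u=O(\varepsilon)$ chosen so that its mass is $\varepsilon x_u$. Offer the customers represented by $\sigma_u$ prices distributed as $\varepsilon\nu_u$. Offer everyone else $v$. The revenue lost is at most
$$\sum_uw_u\int v^\gamma\,d\sigma_u=(1+o(1))\,\varepsilon^{\gamma+1}\sum_u\frac{w_u\,x_u^{\gamma+1}}{(\gamma+1)\,g_0(0)^\gamma}.$$

To check feasibility, write
$$Q_u-Q_{u'}=\varepsilon\big((g_u-g_{u'})\,dv+\nu_u-\nu_{u'}\big)-(\sigma_u-\sigma_{u'}).$$
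The measures $\sigma_u$ are nested. So $\sigma_u-\sigma_{u'}$ has one sign and absolute mass $\varepsilon|x_u-x_{u'}|$.

Under TVD, the atom of $\varepsilon(h_u-h_{u'})$ at zero has that same absolute mass and is singular to the other terms. The triangle inequality gives $\|Q_u-Q_{u'}\|\le\varepsilon\|h_u-h_{u'}\|$, so the policy is feasible.

Under EMD, moving $\sigma_u-\sigma_{u'}$ to zero gives
$$\|Q_u-Q_{u'}\|\le\varepsilon\|h_u-h_{u'}\|+O(\varepsilon^2)\,|x_u-x_{u'}|.$$
A pair with zero tolerance has $h_u=h_{u'}$, hence $x_u=x_{u'}$, and its error term vanishes. For the other pairs, first replace $\nu$ by $(1-\theta)\nu+\theta\nu^\circ$ with a fixed $\theta\in(0,1)$. This creates slack of order $\theta\varepsilon$, so the policy is feasible for small $\varepsilon$. Then let $\theta\downarrow0$.

In both cases, $\limsup L/\varepsilon^{\gamma+1}\le\Gamma$.

**Lower bound on $X$.** Take an optimal policy. In group $u$, let the priced-out customers have mass $\varepsilon x^\varepsilon_u$, value measure $\sigma_u^\varepsilon$, and price measure $\varepsilon\nu^\varepsilon_u$. If $F_u$ is the distribution function of $v$ in the group, then
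$$X\ge\sum_uw_u\int_0^{\varepsilon x_u^\varepsilon}F_u^{-1}(y)^\gamma\,dy.\tag{6}$$
The densities are uniformly bounded, and $X\le L=O(\varepsilon^{\gamma+1})$. So (6) shows that the $x_u^\varepsilon$ are bounded. Along any sequence $\varepsilon\downarrow0$, we can pass to a subsequence on which each $\nu^\varepsilon_u$ converges weakly to a measure $\nu_u$ of mass $x_u$.

In both markets, serving a customer at price $p$ loses revenue $|v-p|^\gamma$. By Hölder's inequality, both $\mathbb E_u[|v-p|;\text{ served}]$ and $\int v\,d\sigma^\varepsilon_u$ are at most $(L/w_u)^{1/\gamma}=o(\varepsilon)$. Hence, for every Lipschitz $\psi$,
$$\frac1\varepsilon\Big(\int\psi\,dQ_u-\int\psi\,g_0\,dv\Big)\longrightarrow\int\psi\,dh_u.$$
Constraint (1) now implies that $\nu$ is admissible.

As $y,\varepsilon\to0$, we have $F_u^{-1}(y)=(1+o(1))\,y/g_0(0)$. Thus (6) gives $\liminf X/\varepsilon^{\gamma+1}\ge\Gamma$. Since $X\le L$, both $X/\varepsilon^{\gamma+1}$ and $L/\varepsilon^{\gamma+1}$ converge to $\Gamma$.

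**Consequences.** With known valuations, $\Delta S=L-X$ and $\Delta W=-X$, which gives (a). With linear demand, apply Theorem 4 with $a=c=2v$. Under TVD it gives (b). Under EMD it gives
$$\liminf\frac{\Delta S}L\ge\frac{2\delta-1}{2(1-\delta)},\qquad\liminf\frac{\Delta W}L\ge\frac{4\delta-3}{2(1-\delta)},$$
which proves (c). ∎
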